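# The Sample Complexity of Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-partite ranking, performance is measured by the ROC manifold and the volume under it (VUS). Known guarantees for the VUS are additive, while its optimal value can be as small as $1/K!$, so they say little once there are more than a few labels. This paper determines, up to logarithmic factors, the minimax rates of both criteria in relative error, for every $K$. We assume only that likelihood ratios are monotone and that the optimal level sets lie in a class of VC dimension $V$. With $m$ observations per label, the rate for the VUS is $K^{7/6}\sqrt{V/m}$. The rate for the whole manifold is $\min\{\sqrt{KV/m},(V/m)^{1/3}\}$, so its dimension causes no curse of dimensionality. A single recursive partitioning algorithm attains both rates with polynomially many calls to a weighted binary classification routine. The exponent $7/6$ comes from an anti-concentration inequality for the body under the optimal manifold, and from the cube-root fluctuations of a random walk pressed against a wall.

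**Keywords:** multipartite ranking, ROC manifold, VUS, minimax rates, recursive partitioning

## 1. Introduction

Grades of a disease, credit ratings and review scores are ordinal labels. Given examples labelled in $\{1,\ldots,K\}$, multipartite ranking asks for one real-valued score that sorts new instances according to their labels. Its standard criteria are the ROC manifold and the VUS, which is the probability that $K$ instances, one from each class, are sorted correctly (Scurfield 1996). Clémençon et al. (2013) showed that one score has an everywhere dominant ROC surface when likelihood ratios are monotone. Under that condition, Clémençon and Robbiano (2015) introduced TreeRank Tournament, the first algorithm aimed directly at the manifold. They analysed it for $K=3$ and expected a curse of dimensionality as the number of labels grows. Their experiments show a second difficulty. On a dataset with nine labels, every method has a VUS below $0.004$, so only relative errors are informative.

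This article determines how much data the problem requires. For balanced classes and up to logarithmic factors, the answers are as follows.

- Reaching a fraction $1-\varepsilon$ of the optimal VUS takes $VK^{7/3}/\varepsilon^2$ observations per label, or $VK^{10/3}/\varepsilon^2$ in total.
- Reaching a fraction $1-\varepsilon$ of every point of the optimal manifold, in all coordinates at once, takes $V\min\{K/\varepsilon^2,1/\varepsilon^3\}$ observations per label.

Both sample sizes are necessary and sufficient. No smoothness, low-noise or bounded likelihood ratio assumption is made.

Section 2 sets out the framework and reviews earlier guarantees. Section 3 describes the algorithm. Section 4 studies how the optimal manifold and its volume respond to ranking errors. Section 5 states the rate bounds and the matching lower bounds. Proofs are collected in the Appendix.

## 2. Background and Preliminaries

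Throughout, $c$, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are absolute.

### 2.1. *Multipartite Ranking*

Let $(X,Y)$ take values in $\mathcal X\times\{1,\ldots,K\}$, with $K\ge2$. Write $F$ for the law of $X$ and $F_k$ for its law given $Y=k$. Set $p_k=\mathbb P\{Y=k\}>0$ and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. We observe $n\ge2$ independent copies of $(X,Y)$, with empirical law $P_n$, and put $m=n\min_kp_k$.

**Condition 2.1.** There is a measurable $s^*:\mathcal X\to\mathbb R$ such that, for $x,x'$ outside a null set and all $k<l$,
$$s^*(x)\le s^*(x')\ \Longrightarrow\ \eta_k(x')\eta_l(x)\le\eta_k(x)\eta_l(x').$$

This is the monotone likelihood ratio condition of Clémençon et al. (2013), written so as to allow different supports.

**Assumption 2.2.** The sets $\{s^*>t\}$ and $\{s^*\ge t\}$, $t\in[-\infty,\infty]$, belong to a known class $\mathcal C$ of VC dimension at most $V$.

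We make the usual measurability conventions on $\mathcal C$. We write $\bar{\mathcal C}$ for its members together with their complements.

### 2.2. *ROC Analysis*

Ties in a scoring function $s$ are broken by an independent uniform variable. After a quantile transform, this gives a score $\bar s$ that is uniform on $[0,1]$ under $F$. The ROC manifold of $s$ consists of the points
$$\big(F_k\{t_{k-1}<\bar s\le t_k\}\big)_{1\le k\le K},\qquad 0=t_0\le t_1\le\cdots\le t_K=1.$$
Let $R_s$ be the set of nonnegative vectors dominated by one of these points. Its volume is
$$\mathrm{VUS}(s)=\mathbb P\{\bar s(X_1)<\cdots<\bar s(X_K)\},$$
where the $X_k\sim F_k$ are independent. Write $R^*$ and $\mathrm{VUS}^*$ when $s=s^*$. Under Condition 2.1, $R^*$ is convex and contains the vector of class-wise accuracies of every classifier (see Karlin and Rubin 1956). Our two losses are
$$\Delta_{\rm ROC}(s)=\min\{\varepsilon\ge0:(1-\varepsilon)R^*\subset R_s\},\qquad \Delta_{\rm VUS}(s)=1-\frac{\mathrm{VUS}(s)}{\mathrm{VUS}^*}.$$
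Thus $\Delta_{\rm ROC}(s)\le\varepsilon$ means that, for any classifier, some thresholding of $s$ retains a fraction $1-\varepsilon$ of its accuracy on every class.

### 2.3. *Earlier Guarantees*

Generalization bounds for $K$-partite ranking go back to Rajaram and Agarwal (2005). Clémençon et al. (2013) control the VUS deficit through pairwise AUC deficits. Clémençon and Robbiano (2015) extend the TreeRank method of Clémençon and Vayatis (2009). Their bound needs smoothness and noise assumptions, and its exponent decays geometrically with the depth of the tree. Clémençon et al. (2016) give uniform bounds of order $m^{-1/2}$ for multi-sample $U$-statistics, including the empirical VUS. In the worst case, an additive bound of that order gives a relative guarantee only when $m\gtrsim(K!)^2$.

Clémençon and Achab (2017) treat continuous labels through the subproblems $\{Y>y\}$, with an averaged criterion. We use the same subproblems. Feng et al. (2026) study the convex body of attainable accuracies and estimate its volume for fixed $K$. We know of no earlier result giving the minimax dependence on $K$ for either criterion.

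## 3. The Pooled Tournament Algorithm

As in TreeRank, we use a routine called LeafRank. Given real weights $c_1,\ldots,c_n$, it returns a maximizer of $\sum_ic_i\mathbb I_C(X_i)$ over $C\in\mathcal C$.

A *cell* is a function $\pi:\mathcal X\to[0,1]$. A *split* $q$ is a convex combination of indicators of members of $\mathcal C$. It produces a lower child $\pi(1-q)$ and an upper child $\pi q$. It is *balanced* if the children have equal $P_n$-mass.

A *pooled label* is a variable $Z=\mathbb I\{Y\ge k\}$ or $Z=\mathbb I\{Y\le k\}$, and we put $z(x)=\mathbb E[Z\mid X=x]$. For the first type, $\pi^-$ denotes the lower child and $\pi^+$ the upper child. For the second type they are exchanged. Define
$$\widehat E^-(\theta)=\max_{C\in\bar{\mathcal C}}P_n[\pi^-\mathbb I_C(Z-\theta)],\qquad \widehat E^+(\theta)=\max_{C\in\bar{\mathcal C}}P_n[\pi^+\mathbb I_C(\theta-Z)].$$
These statistics detect a misplaced subset of a child, much like the audits used in multicalibration (Hébert-Johnson et al. 2018).

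> **Pooled Tournament**
>
> 1. **(Initialization.)** Set $J=\lceil\log_2n\rceil$ and $\kappa=C_0V(\log n)^2/n$, with $C_0$ a large constant. The root is $\pi\equiv1$.
> 2. **(Iterations.)** Treat each cell of depth less than $J$ as follows.
>    - **(Qualification.)** Consider each pooled label and all multiples $\theta\in[0,1]$ and $\varepsilon\in(0,1/32]$ of $1/n$. Put $\theta_i=(1+\varepsilon)^{3i}\theta$. If some balanced split has $\widehat E^-(\theta_1)\le7\kappa/\varepsilon$, record the constraint $\widehat E^-(\theta_3)\le49\kappa/\varepsilon$. Otherwise record $\widehat E^+(\theta_{-1})\le7\kappa/\varepsilon$.
>    - **(Final.)** Apply a balanced split that meets all the recorded constraints, or $q\equiv1/2$ if there is none.
> 3. **(Output.)** Number the leaves from lowest to highest. Their values at $x$ form a probability distribution on $\{1,\ldots,2^J\}$. Let $\widehat s(x)$ be its smallest median.

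Both steps are linear feasibility problems in $(q(X_i))_{i\le n}$. LeafRank optimizes over the polytope of splits and also finds violated constraints. By the equivalence of optimization and separation (Grötschel et al. 1988), each problem is solved in oracle-polynomial time by a mixture of at most $n+1$ sets. Rounding the mixture weights to multiples of $n^{-4}$ keeps bit lengths polynomial along the tree and affects only the constants below. The algorithm therefore uses $\mathrm{poly}(n,K)$ operations and LeafRank calls.

The analysis needs just one property of the output.

**Definition 3.1.** A scoring function $s$ is *$\rho$-coherent* if, for all $t\in\mathbb R$, $\theta\ge0$, $\varepsilon\in(0,1]$ and $Z=\mathbb I\{Y\ge k\}$,
$$\min\Big\{\mathbb E\big[\mathbb I\{s\le t\}(z-(1+\varepsilon)\theta)_+\big],\ \mathbb E\big[\mathbb I\{s\ge t\}(\theta-z)_+\big]\Big\}\le\rho/\varepsilon,$$
and the same holds for $Z=\mathbb I\{Y\le k\}$ with the two indicators exchanged.

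**Proposition 3.2.** *Suppose that Condition 2.1 and Assumption 2.2 hold and that $K\le n$. With probability at least $1-1/n$, the score $\widehat s$ is $\rho$-coherent with $\rho=CV(\log n)^3/n$.*

## 4. Stability of the Optimal ROC Manifold

### 4.1. *Further Notations and Preliminaries*

Call the distribution *regular* if all the $\eta_k$ are bounded away from zero. We work in this case up to Theorem 4.3, whose proof removes the restriction. We also replace $s$ and $s^*$ by $\bar s$ and $\bar s^*$, which preserves coherence.

Let $f_k$ and $\gamma_k$ be the density and distribution function of $s^*$ under $F_k$. Then $dF_k/dF=f_k(s^*)$, and $f_{k+1}/f_k$ is nondecreasing. For an interval $I$, write $F_k(I)$ for $F_k\{s^*\in I\}$. The map $\varphi_k=\gamma_{k+1}\circ\gamma_k^{-1}$ is convex, increasing and bi-Lipschitz. We extend it linearly beyond $1$. Put
$$\delta_k(t)=F_k\{s\le t\}-\gamma_k(t).$$

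**The sorted configuration.** Let $\xi_1<\cdots<\xi_K$ have density $\prod_kf_k(\xi_k)/\mathrm{VUS}^*$, and let $\xi_0=0$. Set $u_k=\gamma_k(\xi_k)$ and $a_k=F_k(\xi_{k-1},\xi_k]$, so that
$$u_1=a_1,\qquad u_{k+1}=\varphi_k(u_k)+a_{k+1}.\tag{1}$$
The vector $u$ is uniform on the convex set $\{u\in[0,1]^K:u_{k+1}\ge\varphi_k(u_k)\ \forall k\}$. Since (1) has unit Jacobian, $a$ is uniform on $R^*=\{a\ge0:u_K\le1\}$. All marginals of $u$ and $a$ are log-concave (Prékopa 1973).

Let $\lambda_k$ be the density of $u_k$. The density of $a_k$ is nonincreasing, and we call $L_k$ its value at zero. That density is at most $L_k$ and its hazard rate is at least $L_k$, so
$$1/(2L_k)\le\mathbb Ea_k\le1/L_k.\tag{2}$$

**Supporting weights.** Given thresholds $\tau_1\le\cdots\le\tau_{K-1}$, define $w$ by $w_K=1$ and $w_kf_k(\tau_k)=w_{k+1}f_{k+1}(\tau_k)$. Put $v_k=w_kf_k$. Set $w$, $v$ and $L$ to zero at indices $0$ and $K+1$. We have $v_{k+1}\le v_k$ to the left of $\tau_k$, and $v_{k+1}\ge v_k$ to the right. Hence $j\mapsto v_j(t)$ is unimodal, with its maximum at $k$ when $\tau_{k-1}<t\le\tau_k$. Consequently
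$$h(w):=\max_{a\in R^*}\langle w,a\rangle=\int_0^1\max_kv_k,\qquad\sum_{k=0}^K|w_{k+1}-w_k|\le\sum_{k=0}^K\|v_{k+1}-v_k\|_1=2h(w).\tag{3}$$

On the optimal manifold $\Gamma=\{a\ge0:u_K=1\}$, the gradient of $u_K$ is almost everywhere the vector $w$ attached to $\tau_k=\gamma_k^{-1}(u_k)$. Equip $\Gamma$ with the measure $d\mu=da_1\cdots da_{K-1}/\mathrm{VUS}^*$. The divergence theorem gives $\int w_k\,d\mu=L_k$ and $\int h(w)\,d\mu=\int\langle w,a\rangle\,d\mu=K$. So the numbers $d_k=\int|w_{k+1}-w_k|\,d\mu$, $0\le k\le K$, have sum at most $2K$. Extending sequences by zero, define
$$M_k=1+\max_{T\ge1}\frac1T\sum_{k-T\le j<k+T}d_j.$$
Since $M_k\le1+\sum_jd_j/\max(1,|j-k|)$, we obtain
$$1\le L_k\le K,\qquad\sum_kM_k\lesssim K\log K,\qquad|L_j-L_k|\le|j-k|M_k\quad(0\le j\le K+1).\tag{4}$$
In particular, $L_k/M_k\le\min(k,K+1-k)$.

Reversing both the labels and the scores preserves Condition 2.1 and coherence. It also preserves $L_k$ and $M_k$ up to relabelling, since they depend only on $R^*$. We refer to this as *symmetry*.

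### 4.2. *Two Estimates and a Stability Theorem*

The first estimate shows that no point of the sorted configuration can be too tightly localized.

**Proposition 4.1.** *For every $k$, $\ \|\lambda_k\|_\infty\lesssim M_k^{1/3}L_k^{2/3}$.*

The second measures what class $k$ gains from its neighbours' data. Put $\zeta=\rho/\min_kp_k$ and $\ell=\log(1/\rho)$.

**Proposition 4.2.** *Let $s$ be $\rho$-coherent, with $\rho\le1/4$ and $\zeta\le1$. If $\lambda_k(\gamma_k(t))\ge\rho$, then $|\delta_k(t)|\lesssim\ell\sqrt{\zeta M_k/L_k}$.*

To first order, class $k$ contributes about $\|\lambda_k\|_\infty|\delta_k|$ to the relative loss of volume. Ignoring logarithms, this is at most $K^{2/3-1/2}\sqrt\zeta$ on average over $k$. Summing over the classes suggests the exponent $7/6$, and the next theorem confirms it.

**Theorem 4.3.** *Under Condition 2.1, every $\rho$-coherent scoring function with $\rho\le1/8$ satisfies*
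$$\Delta_{\rm VUS}(s)\lesssim\ell^3K^{7/6}\sqrt\zeta,\qquad\Delta_{\rm ROC}(s)\lesssim(\log K)\min\{\sqrt{K\zeta},\ \zeta^{1/3}\}.$$

## 5. Main Results

### 5.1. *Learning Rate Bounds*

**Theorem 5.1.** *Under Condition 2.1 and Assumption 2.2, the output of Pooled Tournament satisfies, with probability at least $1-1/n$,*
$$\Delta_{\rm VUS}(\widehat s)\le CK^{7/6}\sqrt{\frac Vm}\,(\log n)^5,\qquad\Delta_{\rm ROC}(\widehat s)\le C\min\Big\{\sqrt{\frac{KV}m},\Big(\frac Vm\Big)^{1/3}\Big\}(\log n)^3.$$

This follows from Proposition 3.2 and Theorem 4.3, the bounds being trivial if $K>n$ or $\rho>1/8$. Both losses lie in $[0,1]$, so the bounds also hold in expectation.

### 5.2. *Minimax Lower Bounds*

**Theorem 5.2.** *For each $V\ge2$ there are a countable space $\mathcal X$ and a class $\mathcal C$ of VC dimension at most $V$ such that, for all $K,n\ge2$ and every learning rule $\widetilde s$,*
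$$\sup\mathbb E\,\Delta_{\rm VUS}(\widetilde s)\ge c\min\Big\{1,\frac{K^{7/6}}{\log K}\sqrt{\frac Vm}\Big\},\qquad\sup\mathbb E\,\Delta_{\rm ROC}(\widetilde s)\ge c\min\Big\{1,\sqrt{\frac{KV}m},\Big(\frac Vm\Big)^{1/3}\Big\}.$$
*The suprema run over distributions with $p_k=1/K$ that satisfy Condition 2.1 and Assumption 2.2.*

In the hard instances, the supports of the classes form a staircase. The sorted configuration is then a random walk pressed against a wall, and it stays within about $K^{1/3}$ steps of that wall. This scale is known from Ferrari and Spohn (2005) and Ioffe et al. (2015). We prove directly the one estimate that we need. Near the wall, only about $K^{1/3}$ classes carry information on the correct order.

## 6. Conclusion

Under the monotone likelihood ratio condition, the minimax rates of multipartite ranking are determined up to logarithms, jointly in the sample size, the VC dimension and the number of labels. The manifold can be learned with a per-class sample size that is essentially independent of its dimension. The volume, however small, can be maximized to relative error at a per-class cost of order $K^{7/3}$. The logarithmic factors have not been optimized, and the computational guarantee is relative to an exact LeafRank routine.

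## Appendix. Technical Proofs

### A.1. Proof of Proposition 3.2

**Concentration.** Consider the sets $D\times I$, where $D$ is an intersection of at most $J+2$ members of $\bar{\mathcal C}$ and $I$ is an interval of labels. Their log-shatter coefficient on $2n$ points is $O(V\log^2n)$. Let $P$ be the law of $(X,Y)$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1), with probability at least $1-1/n$ we have $|P_n-P|\le\sqrt{\kappa\max(P_n,P)}$ on all these sets. On this event, for all $\varepsilon\in(0,1]$,
$$P_nG\le(1+\varepsilon)PG+\kappa/\varepsilon,\qquad PG\le(1+\varepsilon)P_nG+\kappa/\varepsilon.\tag{5}$$
This holds for the indicators $G$ of these sets, hence for their mixtures. In particular it holds for $D$, $DZ$ and $Dz=\int_0^1D\,\mathbb I\{z>y\}\,dy$, where $D=\pi^\pm\mathbb I_C$.

Put $E^-(\theta)=P[\pi^-(z-\theta)_+]$ and $E^+(\theta)=P[\pi^+(\theta-z)_+]$. Define $\bar E^\pm$ likewise, with $P_n$ in place of $P$. By Assumption 2.2, these too are maxima over $C\in\bar{\mathcal C}$. By (5), each of $P_n[DZ]$, $P_n[Dz]$ and $P[Dz]$ is at most $(1+\varepsilon)^2$ times any other, plus $3\kappa/\varepsilon$. Hence, for any $E_1,E_2\in\{\widehat E,\bar E,E\}$, $\theta\le2$ and $\varepsilon\le1/32$,
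$$E_1^-\big((1+\varepsilon)^3\theta\big)\le2E_2^-(\theta)+7\kappa/\varepsilon,\qquad E_1^+\big((1+\varepsilon)^{-3}\theta\big)\le2E_2^+(\theta)+7\kappa/\varepsilon.\tag{6}$$

**Feasibility.** In any cell, let $q^*$ be a balanced mixture of $\mathbb I\{s^*>t\}$ and $\mathbb I\{s^*\ge t\}$, with $t$ a weighted empirical median. Since $z$ is monotone in $s^*$, this split has $\bar E^-(\theta)=0$ or $\bar E^+(\theta)=0$ for every $\theta$. It also minimizes $\bar E^-(\theta)$ among balanced splits.

If some balanced split passes the qualification test, then (6) gives $\bar E^-(\theta_2)\le21\kappa/\varepsilon$ for it, and therefore for $q^*$. So $q^*$ has $\widehat E^-(\theta_3)\le49\kappa/\varepsilon$. If none passes, then $q^*$ has $\bar E^-(\theta)>0$. It then has $\bar E^+(\theta)=0$ and $\widehat E^+(\theta_{-1})\le7\kappa/\varepsilon$. Thus $q^*$ meets all the recorded constraints.

By (6), the chosen split has $\min\{E^-(\theta_4),E^+(\theta_{-2})\}\lesssim\kappa/\varepsilon$. It follows that, for all $\theta'\ge0$ and $\varepsilon'\in(0,1]$,
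$$\min\{E^-((1+\varepsilon')\theta'),\,E^+(\theta')\}\le C\kappa/\varepsilon'.\tag{7}$$
Indeed, this is trivial if $(1+\varepsilon')\theta'\ge1$ or $\varepsilon'<32/n$. Otherwise round $\varepsilon'/32$ down to a grid point $\varepsilon$, and round $(1+\varepsilon)^6\theta'$ to a grid point $\theta$. Then use $(1+\varepsilon)^{18}\le1+\varepsilon'$ and the fact that $E^\pm$ are 1-Lipschitz.

**From splits to the score.** Let $S(x)$ be a random leaf drawn from the output distribution. For a leaf $t$, the function $\mathbb P\{S(x)\le t\}$ is the sum of that leaf and of at most $J$ lower siblings along its path. Likewise, $\mathbb P\{S(x)\ge t\}$ is the sum of that leaf and of upper siblings. By balance and (5), a leaf has $P$-mass $O(\kappa)$.

Any lower sibling and any upper sibling lie in opposite children of some cell. By (7), they cannot both contribute more than $C\kappa/\varepsilon'$ to their respective integrals in Definition 3.1. So one of the two integrals for $S$ is $O(J\kappa/\varepsilon')$. Finally, $\mathbb I\{\widehat s(x)\le t\}\le2\mathbb P\{S(x)\le t\}$, and similarly for $\ge$. ∎

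### A.2. Consequences of Monotonicity and Coherence

Monotone likelihood ratios imply the two hazard rate orders: for $k<l$ and $t<t'$,
$$\frac{F_l(t,t']}{F_l(t,1]}\le\frac{F_k(t,t']}{F_k(t,1]},\qquad\frac{F_k(t,t']}{F_k(0,t']}\le\frac{F_l(t,t']}{F_l(0,t']}.\tag{8}$$
In the next two lemmas, $s$ is as in Proposition 4.2.

**Lemma A.1.** *Let $A\subset\{s\le t<s^*\}$ and $B\subset\{s^*\le t<s\}$ have equal $F$-mass. If $x=1-F_k(B)/F_k(A)>0$, then $x^2\sum_{j\ge k}F_j(A)\le20\zeta$.*

*Proof.* Take $\varepsilon=x/2$ and choose $\theta$ with $\theta F(B)=\mathbb P\{B,Y\ge k\}+2\rho/\varepsilon$. The second integral in Definition 3.1 exceeds $\rho/\varepsilon$, so the first does not. Hence
$$\mathbb P\{A,Y\ge k\}\le(1+\varepsilon)\,\mathbb P\{B,Y\ge k\}+5\rho/\varepsilon.$$
Condition 2.1 gives $F_j(B)\le(1-x)F_j(A)$ for $j\ge k$. Therefore $x^2\,\mathbb P\{A,Y\ge k\}\le20\rho$. ∎

The full sets $\{s\le t<s^*\}$ and $\{s^*\le t<s\}$ have equal mass. With $A=\{s\le t<s^*\}$, we get
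$$\delta_k(t)_+^2\sum_{j\ge k}F_j(A)\le20\zeta\,F_k(A)^2.\tag{9}$$

**Lemma A.2.** *If $g_k$ is the density of $s$ under $F_k$, then $F_k\{g_k(s)>32f_k(s)\}\lesssim\zeta\ell$.*

*Proof.* The function $1/f_k=\sum_jp_jf_j/f_k$ is the sum of a nonincreasing and a nondecreasing nonnegative function. So $f_k(t')\ge\frac12\min\{f_k(t),f_k(t'')\}$ whenever $t<t'<t''$.

For $y>0$, let $A_y=\{s<s^*,\ f_k(s)<2y,\ f_k(s^*)\ge16y\}$ and $\tau=\inf\{t:f_k(t)\ge4y\}$. The preceding inequality gives $A_y\subset\{s\le\tau<s^*\}$ up to a null set. Any $B\subset\{s^*\le\tau<s\}$ of the same $F$-mass has $F_k(B)\le F_k(A_y)/4$. By Lemma A.1, $F_k(A_y)\lesssim\zeta$.

Now $f_k\le1/p_k$ and $F_k\{f_k(s^*)\le\zeta\}\le\zeta$. Summing over $O(\ell)$ dyadic values of $y$, and using symmetry for $s>s^*$, we get $F_k\{f_k(s^*)>16f_k(s)\}\lesssim\zeta\ell$. For $E=\{g_k>32f_k\}$, it follows that
$$\int_Eg_k\le16\int_Ef_k+C\zeta\ell\le\frac12\int_Eg_k+C\zeta\ell.\qquad∎$$

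### A.3. Proof of Proposition 4.1

Write $L=L_k$ and $M=M_k$. The conditional density of $a_k$ given $a_1,\ldots,a_{k-1}$ is nonincreasing. Let $H$ be its value at zero. By (1), $\|\lambda_k\|_\infty\le\mathbb EH=L$, so we may assume that $L/M$ exceeds a large constant.

Put $T=\lceil(L/M)^{2/3}\rceil$. Then $TM/L$ is as small as we wish. By (4), the windows $I=\{k-T+1,\ldots,k\}$ and $I'=\{k+1,\ldots,k+T\}$ lie in $\{1,\ldots,K\}$, and $L/2\le L_j\le2L$ on them.

**A vector field that moves mass from $I'$ to $I$.** Put
$$P=\sum_Ia_j,\quad Q=\sum_{I'}a_j,\quad S=P+Q,\quad D=\frac{P-Q}S,\quad\chi=\min\Big\{1,\frac T{LS}\Big\}.$$
Let $W_j=\chi a_jQ/S$ on $I$, $W_j=-\chi a_jP/S$ on $I'$, and $W_j=0$ elsewhere. Direct computation gives
$$W\cdot\nabla S=0,\qquad\operatorname{div}W=-T\chi D,\qquad0\le W\cdot\nabla D\le1/2.$$
The field is tangent to the coordinate faces of $R^*$. On $\Gamma$, $\langle W,w\rangle$ equals $\chi PQ/S$ times the difference of two weighted averages of $w$, one over $I$ and one over $I'$. Hence $\int|\langle W,w\rangle|\,d\mu\le(T/L)\,TM\lesssim\sqrt T$.

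Whenever $|G|\le1$ and $GW$ is Lipschitz, the divergence theorem therefore yields
$$\big|\mathbb E[W\cdot\nabla G]-T\,\mathbb E[\chi DG]\big|\lesssim\sqrt T.\tag{10}$$
First let $G$ be $\sqrt TD$ truncated to $[-1,1]$. Since $|D|\le DG+T^{-1/2}$, we obtain $T\,\mathbb E[\chi|D|]\lesssim\sqrt T$. Next let $G=g(u_k)$, with $g$ Lipschitz and $|g|\le1$. Then (10) gives
$$\mathbb E[g'(u_k)\,W\cdot\nabla u_k]\lesssim\sqrt T.\tag{11}$$

**The field moves $u_k$.** We have $W\cdot\nabla u_k=\chi(Q/S)\sum_Ia_j\Theta_j$, where $\Theta_j=\prod_{i=j}^{k-1}\varphi_i'(u_i)\ge0$. The factor $\Theta_j$ depends only on $a_1,\ldots,a_{k-1}$, and $w_j=\Theta_jw_k$ on $\Gamma$. Projecting $\Gamma$ onto the face $\{a_k=0\}$ gives
$$\mathbb E[H\,|\Theta_j-1|]=\int|w_j-w_k|\,d\mu\le TM.$$
Also $\mathbb E[1/H]\le2\mathbb Ea_k\le2/L$. By Cauchy–Schwarz, $\mathbb E|\Theta_j-1|^{1/2}\le(2TM/L)^{1/2}$. So $\mathbb P\{\Theta_j<1/2\}$ is as small as we wish.

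Moreover, $\mathbb P\{a_j\le c/L\}\le2c$ on both windows, and $\mathbb ES\le4T/L$. By Markov's inequality, the following hold together with probability at least $3/4$:

- at least half of the $j\in I$ have $a_j\Theta_j\gtrsim1/L$;
- at least half of the $j\in I'$ have $a_j\gtrsim1/L$;
- $S\lesssim T/L$.

On this event, $W\cdot\nabla u_k\gtrsim T/L$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). So some interval of length $C/\|\lambda_k\|_\infty$ contains $u_k$ with probability at least $1/2$. Let $g$ rise linearly from $0$ to $1$ on this interval and be constant on either side. Then (11) gives $\|\lambda_k\|_\infty T/L\lesssim\sqrt T$, which is the claim. ∎

### A.4. Proof of Proposition 4.2

Write $L=L_k$, $M=M_k$, $A=\{s\le t<s^*\}$ and $y=F_k(A)$. By (9) and symmetry, it suffices to show that
$$\sum_{j\ge k}F_j(A)\gtrsim\frac{y^2L}{M\ell^2}.\tag{12}$$
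Let $b=\lfloor c_1yL/(M\ell)\rfloor$, with $c_1$ small. If $b<3\ell$, the term $j=k$ suffices. Assume that $b\ge3\ell$. By (4), $k+3b\le K$, and $L_j\le2L$ for $k\le j\le k+3b$.

We claim that some sorted configuration has the following properties, where $I=(\xi_k,\xi_{k+3b}]$:

1. $u_k\le\gamma_k(t)+1/L$;
2. $F_k(I)\le Cb\ell/L$;
3. $a_{k+1}+\cdots+a_{k+b}$ and $a_{k+2b+1}+\cdots+a_{k+3b}$ are both at least $cb/L$.

**Property 1.** The set $\{\lambda_k\ge\rho\}$ is an interval containing $\gamma_k(t)$, and it has probability at least $1-\rho$. So Property 1 has probability at least $\min(1-\rho,\rho/L)$. This is at least $\rho^2$, because $L\le K\le1/\rho$.

**Property 2.** Put $U=F_k(\xi_{k-1},\xi_{k+1}]$, so that $\mathbb EU=2\mathbb Ea_k\le2/L$. For $j>k$, integrate out $\xi_k$ in $\mathbb E[F_k(\xi_j,\xi_{j+1}]/U]$. The result is $1/\mathrm{VUS}^*$ times the probability that independent draws from $f_1,\ldots,f_K$ fall in the order obtained by moving label $k$ to just after $j$. Under Condition 2.1, sorting can only increase the product of the densities, so this expectation is at most $1$. The same bound is trivial for $j=k$.

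Hence $\mathbb E[F_k(I)/U]\le3b$, and the median of $F_k(I)$ is $O(b/L)$. Now
$$F_k(I)=\varphi_k^{-1}\circ\cdots\circ\varphi_{k+3b-1}^{-1}(u_{k+3b})-u_k$$
is a nonnegative concave function of $u$. By Prékopa's theorem its survival function is log-concave, and so decays geometrically in multiples of the median. Property 2 thus fails with probability at most $\rho^3$.

**Property 3.** A log-concave density on $\mathbb R^b$ is at most $e^b$ times its value at the mean (Fradelizi 1997). The joint density of either block of the $a_j$ is coordinatewise nonincreasing. Its value at the mean is therefore at most $\prod_j(\mathbb Ea_j)^{-1}\le(4L)^b$, by (2). Each sum is below $cb/L$ with probability at most $(4ecb)^b/b!\le e^{-b}\le\rho^3$, for small $c$.

Since $3\rho^3<\rho^2$, the claim follows. Fix such a configuration. For small $c_1$, Properties 1 and 2 show that $A'=A\cap\{s^*>\xi_{k+3b}\}$ has $F_k(A')\ge y/2$.

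Let $k+b<j\le k+2b$. By (8),
$$F_j(\xi_i,1]\le(1-a_i)F_j(\xi_{i-1},1]\quad(i\ge j),\qquad F_j(0,\xi_{i-1}]\le(1-a_i)F_j(0,\xi_i]\quad(i\le j).$$
Property 3 then gives
$$1-F_j(I)\le e^{-cb/L}\big(F_j(0,\xi_{k+b}]+F_j(\xi_{k+2b},1]\big)\le e^{-cb/L}.$$
So $F_j(I)\gtrsim b/L$. As $A'$ lies to the right of $I$, Condition 2.1 yields $F_j(A')\ge F_k(A')F_j(I)/F_k(I)\gtrsim y/\ell$. Summing over these $b$ values of $j$ proves (12). ∎

### A.5. Proof of Theorem 4.3

**Reduction to the regular case.** Pass the label through the Markov kernel proportional to $\upsilon^{(k-l)^2}$, with $0<\upsilon<1$. Its $2\times2$ minors are nonnegative, so Condition 2.1 is preserved by the Cauchy–Binet formula. The new distribution is regular. As $\upsilon\to0$, the posteriors converge uniformly, so $s$ is eventually $2\rho$-coherent. The volumes converge, and $R_s$ and $R^*$ converge in Hausdorff distance. It therefore suffices to treat regular distributions.

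Let $\gamma_k^s=\gamma_k+\delta_k$ and $\psi_k=\gamma_{k+1}^s\circ(\gamma_k^s)^{-1}$. By the Neyman–Pearson lemma, $r_k=\psi_k-\varphi_k\ge0$.

#### The volume

We may assume that $\zeta\le1/K$. The quantity $\mathrm{VUS}(s)$ is the volume of $\{u\in[0,1]^K:u_{k+1}>\psi_k(u_k)\ \forall k\}$. Hence
$$\Delta_{\rm VUS}(s)=\mathbb P\{a_{k+1}\le r_k(u_k)\text{ for some }k<K\}.\tag{13}$$
The joint density of $(u_k,a_{k+1})$ is log-concave and nonincreasing in its second argument. Let $\omega_k(u)$ be its value at $(u,0)$. Then $\int\omega_k=L_{k+1}\le K$, and
$$\Delta_{\rm VUS}(s)\le\sum_{k<K}\int_0^1\min\{\lambda_k(u),\,\omega_k(u)r_k(u)\}\,du.\tag{14}$$

Let $e_k=C\ell\sqrt{\zeta M_k/L_k}$ be the bound in Proposition 4.2, and write $u=\gamma_k^s(t)$. We remove three sets from the $k$-th integral.

1. *The set where $\lambda_k(\gamma_k(t))<\rho$.* Its complement is an interval, and $|\delta_k|\le e_k$ at the endpoints of that interval. So it contributes at most $\rho+2e_k\|\lambda_k\|_\infty$.
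2. *The set where $g_k(t)>32f_k(t)$.* By Lemma A.2, it contributes $O(\zeta\ell\|\lambda_k\|_\infty)=O(e_k\|\lambda_k\|_\infty)$.
3. *The set where $\omega_k(u+e_k)$ or $\omega_k(u-e_k)$ is less than $\omega_k(u)/2$.* Let $u_0$ be the infimum of the first part. Log-concavity gives $\int_{u_0+je_k}^\infty\omega_k\le2^{-j}K$. Taking $j\asymp\ell$, this part contributes $O(\ell e_k\|\lambda_k\|_\infty+\rho)$. The second part is similar.

Outside these sets, $\omega_k(u)\le2\omega_k(\gamma_k(t))$ and $du\le32f_k(t)\,dt$. Moreover, for every $t$, convexity of $\varphi_k$ gives
$$0\le r_k(\gamma_k^s(t))\le\delta_{k+1}(t)-\frac{f_{k+1}(t)}{f_k(t)}\,\delta_k(t).$$
Put $\widetilde\omega_k=\omega_k\circ\gamma_k$ and $\widetilde\lambda_k=\lambda_k\circ\gamma_k$. What remains of (14) is at most
$$64\sum_{k<K}\int_0^1\widetilde\omega_k\,(f_k\delta_{k+1}-f_{k+1}\delta_k)\,dt.\tag{15}$$

The terms of this sum largely cancel. For independent $T_j\sim f_j$, put $\alpha_k(t)=\mathbb P\{T_1<\cdots<T_k<t\}$ and $\beta_k(t)=\mathbb P\{t<T_k<\cdots<T_K\}$, with $\alpha_0=\beta_{K+1}=1$. Then
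$$\widetilde\lambda_k=\frac{\alpha_{k-1}\beta_{k+1}}{\mathrm{VUS}^*},\qquad\widetilde\omega_k=\frac{\alpha_{k-1}\beta_{k+2}}{\mathrm{VUS}^*}.$$
Differentiating gives $\widetilde\lambda_k'=f_{k-1}\widetilde\omega_{k-1}-f_{k+1}\widetilde\omega_k$, with $\widetilde\omega_0=\widetilde\omega_K=0$. So (15) equals $64\sum_{k\le K}\int\delta_k\widetilde\lambda_k'$.

The function $\widetilde\lambda_k$ is unimodal. Its total variation is at most $2\|\lambda_k\|_\infty$, and its variation on $\{\widetilde\lambda_k<\rho\}$ is at most $2\rho$. The $k$-th term is therefore $O(e_k\|\lambda_k\|_\infty+\rho)$. By Proposition 4.1 and (4),
$$\Delta_{\rm VUS}(s)\lesssim K\rho+\ell\sum_ke_k\|\lambda_k\|_\infty\lesssim\zeta+\ell^2\sqrt\zeta\sum_kM_k^{5/6}L_k^{1/6}\lesssim\ell^3K^{7/6}\sqrt\zeta.$$

#### The manifold

Fix thresholds $(t_k)$. Let $a^s$ and $a$ be the corresponding points on the manifolds of $s$ and $s^*$. For $0\le\varepsilon\le1/4$, we shall find supporting weights $w$ such that
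$$1-\frac{\langle w,a^s\rangle}{h(w)}\lesssim\varepsilon+(\log K)\sqrt{\zeta\min(K,1/\varepsilon)}.\tag{16}$$
This suffices. By (1) with $\psi_k$ in place of $\varphi_k$, every nonzero $a'\in R^*$ has a multiple $ra'=a^s$ on the manifold of $s$. Then $r\ge\langle w,a^s\rangle/h(w)$. Taking $\varepsilon=0$ or $\varepsilon=\zeta^{1/3}$ gives the two bounds, the second being trivial if $\zeta^{1/3}>1/4$.

**Choice of weights.** Define $1=k_0<\cdots<k_N=K$ as follows. Given $p=k_{i-1}$, let $q=k_i$ be the first index above $p$ with $a_{p+1}+\cdots+a_q\ge\varepsilon$, or $K$ if there is none. Thus $\sum_{p<k<q}a_k\le\varepsilon$.

Let $r$ be the largest index in $[p,q-1]$ such that $\gamma_k(t_k)>1/2$ for all $p<k\le r$, and set $\sigma_i=t_r$. Since $\gamma_{k+1}(t_{k+1})\le\gamma_k(t_k)+a_{k+1}$, we have $\gamma_k(t_k)\le3/4$ for $r<k<q$. Applying (8) to each interval $(t_{k-1},t_k]$ and summing, we get
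$$F_q(\sigma_i,t_{q-1}]\le4\varepsilon F_q(\sigma_i,1],\qquad F_p(t_p,\sigma_i]\le2\varepsilon F_p(0,\sigma_i].\tag{17}$$
Let $w$ be attached to the thresholds $\tau_k=\sigma_i$ for $k_{i-1}\le k<k_i$, and write $h=h(w)$.

**Decomposition of the loss.** We have
$$h-\langle w,a^s\rangle=\sum_{k<K}\int(v_{k+1}-v_k)(s^*)\,\big(\mathbb I\{s\le t_k\}-\mathbb I\{s^*\le\tau_k\}\big)\,dF,$$
and every integrand is nonnegative. Separate the regions $s^*>\sigma_i$ and $s^*\le\sigma_i$. The terms with $p\le k<q$ then sum to at most $\mathcal R(t_{q-1})+\mathcal R(t_p)$, where
$$\mathcal R(t)=\int(v_q-v_p)(s^*)\big(\mathbb I\{s\le t\}-\mathbb I\{s^*\le\sigma_i\}\big)\,dF=\int_{\sigma_i}^t(v_q-v_p)+w_q\delta_q(t)-w_p\delta_p(t).$$
Both $(v_q-v_p)/f_q$ and $(v_q-v_p)/f_p$ are nondecreasing and vanish at $\sigma_i$. By (17), the two integrals $\int_{\sigma_i}^t$ total at most $6\varepsilon\|v_q-v_p\|_1$. By (3), their sum over all groups is at most $12\varepsilon h$.

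**The error terms.** Put $\sigma_i=0$ for $i\le0$ and $\sigma_i=1$ for $i>N$. Let $h_i=\int_{\sigma_i}^{\sigma_{i+1}}\max_kv_k$ and $W_i=w_{k_i}$, so that $\sum_ih_i=h$. For a sequence $y$, put $y_i^\sharp=\max_{T\ge1}T^{-1}\sum_{|j-i|\le T}y_j$. As in (4), $\sum_{i=0}^Ny_i^\sharp\lesssim(\log K)\sum_iy_i$.

Each class $k_i$ contributes at most four terms $W_i|\delta_{k_i}(t)|$, all with $t\in[\sigma_{i-1},\sigma_{i+2}]$. We claim that
$$W_i^2\,\delta_{k_i}(t)^2\lesssim\zeta\,h_i^\sharp W_i^\sharp.\tag{18}$$
By symmetry, suppose that $\delta_{k_i}(t)>0$. Let $A=\{s\le t<s^*\}$ and $y=W_iF_{k_i}(A)$, so that $y\le\sum_{j\ge i-1}h_j$. Let $b\ge1$ be minimal with $h_{i-1}+\cdots+h_{i+b-1}\ge y/2$. For $j\ge i$ we have $v_{k_j}\ge v_{k_i}$ to the right of $\sigma_j$. Hence $W_jF_{k_j}(A)\ge y/2$ for $i\le j<i+b$, and so
$$\sum_{j\ge i}F_{k_j}(A)\ge\frac y2\sum_{j=i}^{i+b-1}\frac1{W_j}\ge\frac{yb}{2W_i^\sharp}\ge\frac{y^2}{4h_i^\sharp W_i^\sharp}.$$
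With (9), this proves (18). By Cauchy–Schwarz, the error terms total $O\big((\log K)(\zeta h\sum_iW_i)^{1/2}\big)$.

Each $w_k$ is at most $h$, so $\sum_iW_i\le Kh$. For every group but the last, we also have
$$\varepsilon w_q\le\sum_{p<k\le q}w_ka_k+\varepsilon\sum_{p<k<q}|w_{k+1}-w_k|.$$
Summing and using (3) gives $\sum_iW_i\lesssim h/\varepsilon$. This proves (16). ∎

### A.6. Proof of Theorem 5.2

**The staircase family.** We may take $V$ even. Let $\mathcal X$ consist of rows $1,2,\ldots$, each made of $V/2$ pairs of points. A nonempty member of $\mathcal C$ is a subset of one row together with all higher rows. This class has VC dimension $V$.

Fix $N\ge1$, an even $b$ with $Nb\le K$, and $\theta\in(0,1/2]$. In each row $i\le N'=\lceil N/2\rceil$, mark one point of each pair, independently and uniformly at random. Let $\nu$ give mass $e^{-i/N}/V$ to each point of row $i\le N$, and put $k_i=(i-\frac12)b$.

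For $(i-1)b<k\le ib$, let $F_k$ be proportional to $\nu$ on rows $i,\ldots,N$. If $k>k_i$, the marked points of row $i$ receive an extra factor $1-\theta$ before normalization. For $k>Nb$, let $F_k$ be uniform on row $k$. Ordering by row, with marked points first within a row, verifies Condition 2.1 and Assumption 2.2.

Switching the mark in one pair changes $b/2$ classes, each by $O(\theta^2/(NV))$ in squared Hellinger distance. If
$$\theta\le c\sqrt{NV/(bm)},\tag{19}$$
the two laws of the sample are therefore within $1/8$ in total variation. As in Assouad's method (see Tsybakov 2009), we bound the risk averaged over the marks.

#### The manifold

Take $b=2$, $N=\min\{\lfloor K/2\rfloor,\lceil(m/V)^{1/3}\rceil\}$ and $\theta=c\min\{1/N,\sqrt{NV/m}\}$. Then $\theta$ has the order of the claimed bound.

Put $c_i=(1+\theta/2)^i\asymp1$. Choose $w$ so that, at unmarked points of their supports, $w_{2i-1}F_{2i-1}=c_i\nu$ and $w_{2i}F_{2i}=c_{i+1}\nu$. Set $w_k=0$ for $k>2N$. For these weights, the best prediction in row $i\le N$ is $2i-1$ at marked points and $2i$ elsewhere. This rule is a thresholding of $s^*$, and its weighted accuracy $h(w)$ is of order $N$.

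Suppose that a pair in row $i\le N'$ is ranked in the wrong order. Any thresholding then predicts at least $2i$ at the marked point, or less than $2i$ at the other point. Either way it loses at least $c\theta/V$. By (19), each of these $N'V/2$ pairs is misordered with probability at least $7/16$, tie-breaking included. Hence $\mathbb E\max_{a\in R_{\widetilde s}}\langle w,a\rangle\le(1-c\theta)h(w)$, and $\mathbb E\Delta_{\rm ROC}(\widetilde s)\gtrsim\theta$.

#### The volume

For $K$ above a large constant, let $b$ be the least even integer exceeding $1000K^{1/3}\log K$, and let $N=\lfloor K/b\rfloor$. For smaller $K$, take $N=1$ and $b=2$. In both cases $Nb\asymp K$. Set $\theta=c_2\min\{1/K,\sqrt{NV/(bm)}\}$, with $c_2$ small. It suffices to show that $\mathbb E\Delta_{\rm VUS}(\widetilde s)\gtrsim K\theta$.

Formulas (1) and (13) remain valid with generalized inverses. The vector $a$ is uniform on $\{a\ge0:\max_ku_k\le1\}$. This set is convex, downward closed and contains the basis vectors. It does not depend on the marks. For $i\le N'$, let $\varpi_i=F_{k_i}(\text{row }i)\asymp1/N$, and define
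$$G_i=\{\varpi_i/4\le u_{k_i}\le3\varpi_i/4,\ \ a_{k_i+1}\le C\varpi_i/b\}.$$

**Step 1: $\sum_{i\le N'}\mathbb P(G_i)\gtrsim N$.** Since $K\theta\le1/2$, the density of the sorted configuration is within a factor $2$ of its value for $\theta=0$. Also $F_{k_i+1}\le2F_{k_i}$. So we may take $\theta=0$ in this step. The case $N=1$, $b=2$ is then immediate, and we assume that $K$ is large.

Let $n_i$ be the number of sorted points in row $i$, and put $Q_i=ib-n_1-\cdots-n_i$. The law of $(n_i)_{i\le N}$ is proportional to $\prod_ie^{-in_i/N}/n_i!$ on the set where every $Q_i\ge0$ and $Q_N=0$. Sum by parts in the exponent. This shows that $Q$ is a random walk with increments $b-\mathrm{Poisson}(b)$, reweighted by
$$e^{-\bar Q}\,\mathbb I\{Q_i\ge0\ \forall i,\ Q_N=0\},\qquad\bar Q=\frac1N\sum_iQ_i.$$

To bound the normalizing constant, cut $\{1,\ldots,N\}$ into at most $3K^{1/3}$ segments of at most $K^{2/3}/b$ steps each. On a segment, the unweighted increments sum to zero with probability at least $cK^{-1/3}$. Their partial sums exceed $B=K^{1/3}\log K$ in absolute value with probability at most $2e^{-c\log^2K}$. When the sum is zero and the partial sums lie in $[-B,B]$, some cyclic shift has all its partial sums in $[0,2B]$. By exchangeability, the walk therefore stays in $[0,2B]$ and returns to zero with probability at least $K^{-2}$ on each segment.

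So the normalizing constant is at least $e^{-6B}e^{-2B}$. Under the reweighted law,
$$\mathbb P\{\bar Q>b/100\}\le e^{8B-b/100}\le1/2.$$
When $\bar Q\le b/100$, at least $N/4$ indices $i\le N'$ have both $Q_{i-1}$ and $Q_i$ at most $b/10$. Given the counts, the points in each row are uniform order statistics. For such an $i$, we have $n_i\asymp b$, and the rank of $\xi_{k_i}$ in its row is between $0.5n_i$ and $0.6n_i$. So $G_i$ has conditional probability bounded below, which proves Step 1.

**Step 2: the error at a fixed cut.** Let $S_u$ be the lower level set of $\widetilde s$ with $F_{k_i}$-mass $u$, ties being randomized. Let $\mathcal M_i$ be the set of marked points of row $i$. Then
$$r_{k_i}(u)=\frac{\theta}{1-\theta\varpi_i/2}\Big(\min\{u,\varpi_i/2\}-F_{k_i}(S_u\cap\mathcal M_i)\Big)\in[0,\theta\varpi_i].$$
Since $F_{k_i}$ does not depend on the marks, $S_u$ depends on them only through the sample. By (19), $\mathbb EF_{k_i}(S_u\cap\mathcal M_i)\le u/2+\varpi_i/32$. Hence $\mathbb E\,r_{k_i}(u)\ge3\theta\varpi_i/32$ for $u\in[\varpi_i/4,3\varpi_i/4]$.

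**Step 3: summation.** Let $\mathcal E_i=\{a_{k_i+1}\le r_{k_i}(u_{k_i})\}$. Probabilities now include the marks and the sample, which are independent of $u$. Given $u_{k_i}$, the density of $a_{k_i+1}$ is nonincreasing. Since $r_{k_i}\le\varpi_i/b$, Step 2 gives
$$\mathbb P(\mathcal E_i)\ge\mathbb E\Big[\frac{r_{k_i}(u_{k_i})}{C\varpi_i/b}\,\mathbb I_{G_i}\Big]\gtrsim b\theta\,\mathbb P(G_i).$$

For $j\ne l$, the body contains the convex hull of its section $\{a_j=a_l=0\}$ and the $j$-th and $l$-th basis vectors. The volume of that section is thus at most $K(K-1)$ times the volume of the body. So $\mathbb P\{a_j\le y,\,a_l\le y\}\le K^2y^2$, and $\mathbb P(\mathcal E_i\cap\mathcal E_{i'})\lesssim(K\theta/N)^2$ for $i\ne i'$. By (13), Step 1 and Bonferroni's inequality,
$$\mathbb E\,\Delta_{\rm VUS}(\widetilde s)\ge cK\theta-C(K\theta)^2\gtrsim K\theta,$$
provided $c_2$ is small enough. ∎
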